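# Sharpness-Aware Minimization without Interpolation: Tight Rates for Reaching a Locally Flattest Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for Sharpness-Aware Minimization (SAM) usually bound the training loss, yet the purpose of the method is to choose among points of equal loss. We determine how fast it can make this choice. We study Unified SAM, which contains normalized and unnormalized SAM, on smooth finite sums that are locally Polyak–Łojasiewicz (PL) and whose gradient noise persists at the minimizers. Flatness is measured by first-order mini-batch sharpness, which we assume to be PL along the minimizers on a compact sublevel set.

Suppose that each example has the same loss at all these minimizers, and that gradient flow from the initial point ends inside the sublevel set. Then an explicit schedule brings the squared distance to the flattest minimizers down at rate $t^{-2/3}$, with probability arbitrarily close to one. This exponent is optimal. For single-element sampling and for mini-batches of every size below the full batch, we give a two-dimensional problem on which the probability of coming within distance $\varepsilon$ in $T$ steps is $O(T\varepsilon^3)$. The bound covers every normalization and all past-dependent step sizes and radii below a small constant. Without the equal-loss condition the rate is $t^{-1/2}$, which is optimal among deterministic schedules below that constant. Finally, on a label-noise problem, SAM reaches the flattest minimizer with square-summable excess loss, while SGD with any past-dependent step sizes in $[0,1/4]$ cannot.

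## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big],$$

with minimum value $f^*$ and nonempty set of minimizers $X^*$. In a model with redundant parameters, $X^*$ is typically a manifold. SAM (Foret et al., 2021) is meant to steer training toward its flat points, by evaluating each stochastic gradient after a short ascent step. Its variant USAM (Andriushchenko & Flammarion, 2022) leaves the ascent step unnormalized.

Oikonomou & Loizou (2025) combined the two methods into Unified SAM, with a normalization parameter $\lambda\in[0,1]$, and analyzed it under arbitrary sampling. For PL objectives they prove convergence to a neighborhood of $X^*$ with constant parameters. They also prove $\mathbb E[f(x^t)-f^*]=O(1/t)$ when the step size and the radius both decay like $1/t$. They leave open the best choice of $\lambda$, the use of adaptive parameters, and the connection to minimizing sharpness.

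Neither guarantee says which minimizer is found. A constant radius leaves an error floor (Si & Yun, 2023), and a rapidly vanishing radius makes the method nearly identical to SGD. This raises the question we answer:

> *How quickly can Unified SAM converge to the flattest minimizer, when the step size, the radius and the normalization are chosen as well as possible?*

**Main Contributions.**

**◇ Convergence to the flattest minimizer.** Under local PL conditions on the loss and on the sharpness, we prove high-probability rates for every $\lambda$ and every finitely supported sampling (Theorem 3.4). Distance $\varepsilon$ is reached in $O(\varepsilon^{-3})$ iterations if each $f_i$ is constant on the minimizers, and in $O(\varepsilon^{-4})$ iterations otherwise.

**◇ Matching lower bounds.** Both exponents are optimal among schedules whose step sizes and radii stay below a small constant. The $\varepsilon^{-3}$ bound holds for the best iterate of any past-dependent schedule, even one that knows the problem and picks the radius after seeing the mini-batch (Theorem 3.5). The $\varepsilon^{-4}$ bound holds for the last iterate of any deterministic schedule (Theorem 3.6). In particular, no choice of $\lambda_t$ improves either exponent.

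**◇ A separation from SGD.** Label noise makes SGD itself drift toward flat minima. We give a label-noise problem on which SGD converges to the flattest minimizer with probability zero whenever its root-mean-square excess loss is $O(t^{-a})$ with $a>1/2$. Unified SAM attains $a=2/3$ on an event of probability close to one (Theorem 3.7).

| Work | Target | Result | Lower bound for selecting a minimizer? |
|---|---|---|---|
| Oikonomou & Loizou (2025) | any minimizer | excess loss $O(1/t)$ | ✗ |
| Wen et al. (2023) | Hessian sharpness, batch size $1$ or $n$ | limiting flow | ✗ |
| Ahn et al. (2024) | stationary point of the Hessian trace | upper bounds for perturbed gradient methods | ✗ |
| Compagnoni et al. (2023), Luo et al. (2025) | regularized loss | finite-time SDE approximation | ✗ |
| Theorems 3.4, 3.5 | flattest minimizer, equal losses | squared distance $\Theta(t^{-2/3})$ | ✓ past-dependent schedules |
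| Theorems 3.4, 3.6 | flattest minimizer, general noise | squared distance $\Theta(t^{-1/2})$ | ✓ deterministic schedules |

*Table 1: Guarantees for SAM-type methods. The last two rows use the assumptions of Section 3.*

## 2 Unified SAM and Its Sharpness under Arbitrary Sampling

Following Gower et al. (2019), a *sampling* is a random vector $v\in\mathbb R^n$ with $\mathbb E[v_i]=1$. We assume that it takes finitely many values and write $f_v=\frac1n\sum_iv_if_i$. Single-element sampling takes $v=e_i/p_i$ with probability $p_i>0$. The $\tau$-nice sampling takes $v=\frac n\tau\sum_{i\in S}e_i$ for a uniformly random set $S$ of size $\tau$.

Let $N_\lambda(g)=(1-\lambda+\lambda/\|g\|)g$, with $N_\lambda(0)=0$. Given independent copies $v_t$ of $v$, the method of Oikonomou & Loizou (2025) is

$$x^{t+1}=x^t-\gamma_t\nabla f_{v_t}\Big(x^t+\rho_tN_{\lambda_t}\big(\nabla f_{v_t}(x^t)\big)\Big).\tag{Unified SAM}$$

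It is SAM for $\lambda_t=1$, USAM for $\lambda_t=0$, and SGD for $\rho_t=0$.

**Sharpness.** The measure of sharpness associated with this update is

$$R(x)=\mathbb E\Big[\lambda\|\nabla f_v(x)\|+\frac{1-\lambda}2\|\nabla f_v(x)\|^2\Big].\tag{1}$$

Its two endpoints are familiar.

- For $\lambda=1$ it is the leading term of the mini-batch sharpness of Foret et al. (2021), since $\mathbb E\max_{\|\epsilon\|\le\rho}f_v(x+\epsilon)=f(x)+\rho R(x)+O(\rho^2)$.
- For $\lambda=0$, take uniformly sampled label-noise losses $\frac12(r_j(x)\pm\sigma)^2$. Then $R=\frac{\sigma^2}2\operatorname{tr}\nabla^2f$ wherever all residuals $r_j$ vanish.

Both appear as regularizers in the SDE models of Compagnoni et al. (2023) and Luo et al. (2025).

Under interpolation $R$ vanishes on $X^*$. Selection is then a second-order effect of the radius, studied by Wen et al. (2023) and Bartlett et al. (2023). Our subject is the non-interpolating regime.

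## 3 Convergence Analysis

We state the assumptions, then the upper and lower bounds, and then the consequences for SGD and for importance sampling. All proofs are in the Supplementary Material.

### 3.1 Main Assumptions

**Assumption 3.1 (Local PL condition).** Each $f_i$ is $C^4$. There are $\mu>0$ and an open set $\Omega$ such that $M=X^*\cap\Omega$ is nonempty and $\|\nabla f\|^2\ge2\mu(f-f^*)$ on $\Omega$. If $\lambda>0$, then $\nabla f_v$ has no zero on $M$, for every value of $v$.

This makes $M$ a submanifold (Lemma A.1). Let $\nabla_MR$ be the gradient of $R$ along $M$, and define

$$R^*=\inf_MR,\qquad X^\flat=\{x\in M:R(x)=R^*\}.$$

We call the points of $X^\flat$ the *flattest minimizers*. This notion is relative to $\Omega$.

**Assumption 3.2 (PL sharpness).** For some $\Delta,\nu>0$, the set $K=\{x\in M:R(x)\le R^*+\Delta\}$ is compact, and $\|\nabla_MR\|^2\ge2\nu(R-R^*)$ on $K$.

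For example, this holds if $\Omega$ is a small ball around a nondegenerate local minimizer of $R$ on the manifold. We call $x^0$ *admissible* if the gradient flow of $f$ from $x^0$ converges to a point of $M$ where $R<R^*+\Delta$. An admissible point need not lie in $\Omega$.

**Definition 3.3 (Equal losses).** The problem has *equal losses* if each $f_i$ is constant on $M$.

This holds when all points of $M$ make the same predictions on the training set. Examples are manifolds generated by parameter symmetries and the label-noise model above. It does not require the gradients $\nabla f_i$ to vanish.

### 3.2 PL functions

**Theorem 3.4.** Fix $\lambda\in[0,1]$, let Assumptions 3.1 and 3.2 hold, and let $x^0$ be admissible. Take $a=3/4$, or $a=2/3$ if the problem has equal losses. Fix $b\ge1/\nu$ and run Unified SAM with

$$\gamma_t=(t+t_0)^{-a},\qquad\rho_t=b\,(t+t_0)^{-(1-a)},\qquad\lambda_t=\lambda .$$

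For every $\delta>0$ and every sufficiently large $t_0$, there are an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\delta$ and a constant $C$ such that, for all $t\ge1$,

$$\mathbb E\big[\operatorname{dist}(x^t,X^\flat)^2\,\mathbf 1_{\mathcal E}\big]+\Big(\mathbb E\big[(f(x^t)-f^*)^2\,\mathbf 1_{\mathcal E}\big]\Big)^{1/2}\le\begin{cases}Ct^{-2/3}&\text{if }a=2/3,\\ Ct^{-1/2}&\text{if }a=3/4.\end{cases}$$

Moreover, $\operatorname{dist}(x^t,X^\flat)\to0$ almost surely on $\mathcal E$.

The exponents have a simple explanation. Sharpness decreases at speed $\gamma_t\rho_t$, so we keep this product of order $1/t$. The radius causes a squared error of order $\rho^2$. With equal losses the noise is normal to $M$ and contributes $\gamma+(\gamma/\rho)^2$, which leads to $\gamma\asymp\rho^2$. Tangential noise contributes $\gamma/\rho$, which leads to $\gamma\asymp\rho^3$.

Selecting a minimizer through a slowly vanishing penalty is a classical idea in convex optimization (Attouch & Cominetti, 1996). Our proof combines it with a decomposition into tangential and normal motion, as used for SGD by Fehrman et al. (2020) and Li et al. (2022).

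### 3.3 Lower bounds

The balance above does not rule out better schedules. One might use a large radius followed by a cooldown, isolated large steps, a varying $\lambda_t$, or feedback from the trajectory. The next theorem shows that none of these improves the exponent $2/3$, provided the parameters stay below a fixed constant.

Call a sampling *proper* if $v\ge0$ and no value of $v$ is a multiple of $(1,\dots,1)$. For $n\ge2$, every single-element sampling is proper, and so is $\tau$-nice sampling with $\tau<n$.

Call a schedule *past-dependent* if $\gamma_t$ is chosen before $v_t$ is drawn. It may depend on the problem, the horizon, the history and independent randomness. The parameters $\rho_t$ and $\lambda_t\in[0,1]$ may depend on all of these and also on $v_t$.

**Theorem 3.5 (Equal losses).** For every proper sampling there are constants $\bar a,c,C>0$, a problem on $\mathbb R^2$, and a point $x^0$ with the following properties.

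1. The problem has equal losses. For every $\lambda$, Assumptions 3.1 and 3.2 hold with $\Omega=\mathbb R^2$ and $X^\flat=\{0\}$, and $x^0$ is admissible.
2. For every past-dependent schedule with $\gamma_t,\rho_t\in[0,\bar a]$, all $T\ge1$ and all $\varepsilon>0$,
$$\mathbb P\Big(\min_{t\le T}\|x^t\|\le\varepsilon\Big)\le CT\varepsilon^3 .$$
3. Every trajectory of such a schedule satisfies $\|x^T\|\ge c/(1+\sum_{t<T}\gamma_t)$.

Together with Theorem 3.4, this shows that the worst-case iteration complexity is $\Theta(\varepsilon^{-3})$. Because $\rho_t$ may depend on the current mini-batch, the bound covers any rule that keeps the ascent step shorter than $\bar a$, including the power normalizations studied by Adly & Le (2026).

Part 3 applies to step sizes of order $1/t$, capped at $\bar a$. This is the order used for the $O(1/t)$ loss bound of Oikonomou & Loizou (2025, Theorem 3.5). With such steps, the distance to the flattest minimizer is $\Omega(1/\log T)$ for all radii in $[0,\bar a]$.

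**Theorem 3.6 (General noise).** For every proper sampling there are constants $\bar a,c,p>0$, a problem on $\mathbb R^3$, and a point $x^0$ with the following properties. For every $\lambda$, Assumptions 3.1 and 3.2 hold with $\Omega=\mathbb R^3$ and $X^\flat=\{0\}$, and $x^0$ is admissible. For every $T\ge1$ and every deterministic schedule with $\gamma_t,\rho_t\in[0,\bar a]$ and $\lambda_t\in[0,1]$,

$$\mathbb P\big(\|x^T\|^2\ge cT^{-1/2}\big)\ge p .$$

The lower bounds of Si & Yun (2023) concern the loss or the gradient norm at a constant radius. To our knowledge, Theorems 3.5 and 3.6 are the first lower bounds for the selection of a minimizer by SAM that hold uniformly over schedules.

### 3.4 Comparison with SGD

With label noise, SGD also reduces the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Its drift is driven by the same fluctuations that keep its loss high. SAM has a separate parameter for the drift, and this gives it a polynomial advantage.

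**Theorem 3.7.** There are a smooth function $r:\mathbb R^2\to\mathbb R$, a number $\sigma>0$ and a point $x^0$ such that the losses $\frac12(r\pm\sigma)^2$, sampled uniformly, have the following properties.

1. The origin is the unique minimizer on $X^*$ of the Hessian trace, of the top Hessian eigenvalue, and of $R$ for every $\lambda$.
2. Theorem 3.4 applies with $a=2/3$ for every $\lambda$. Hence, almost surely on $\mathcal E$, Unified SAM satisfies $x^t\to0$ and $\sum_t(f(x^t)-f^*)^2<\infty$.
3. For SGD with any past-dependent step sizes in $[0,1/4]$,
$$\mathbb P\Big(x^t\to0\ \text{ and }\ \sum_t(f(x^t)-f^*)^2<\infty\Big)=0 .$$

This separation concerns the loss along an infinite run. It does not bound the final error of SGD tuned to one fixed horizon.

### 3.5 Beyond Uniform Sampling: The Role of Normalization

Although $\lambda$ does not affect the exponents, it affects the limit. For single-element sampling, (1) becomes

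$$R(x)=\frac1n\sum_{i=1}^n\Big[\lambda\|\nabla f_i(x)\|+\frac{1-\lambda}{2np_i}\|\nabla f_i(x)\|^2\Big].$$

The target of normalized SAM is therefore independent of the probabilities $p_i$. The target of USAM can be moved arbitrarily far by importance sampling.

For an example, take the four losses $\frac12(e^yz_1\pm\sigma)^2$ and $\frac12(e^{-y}z_2\pm\sigma)^2$. Their minimizers form the line $z_1=z_2=0$. Sample each loss in the first pair with probability $P_1/2$, and each in the second pair with probability $P_2/2$. On the line, $R$ is proportional to $e^y+e^{-y}$ for SAM and to $e^{2y}/P_1+e^{-2y}/P_2$ for USAM. By Theorem 3.4, with $\Omega$ a wide strip in $y$, SAM selects $y=0$ and USAM selects $y=\frac14\log(P_1/P_2)$.

## 4 Conclusion

Under local PL conditions and within the stated classes of schedules, Unified SAM needs $\Theta(\varepsilon^{-3})$ iterations to reach a flattest minimizer when losses are equal, and $\Theta(\varepsilon^{-4})$ in general. Simple power laws attain both bounds. They decay the radius much more slowly than an analysis of the loss alone suggests.

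The constants depend on the problem, and we have not tracked that dependence. The lower bounds do not cover momentum, variance reduction, iterate averaging, or step sizes computed from the current mini-batch, such as the Polyak rule of Oikonomou & Loizou (2026). It remains open whether a method with two stochastic gradients per step and $O(d)$ memory can attain the rate $1/t$ under our assumptions.

## References

- Adly, S., Le, B. K. (2026). Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692.
- Ahn, K., Jadbabaie, A., Sra, S. (2024). How to escape sharp minima with random perturbations. *ICML*.
- Andriushchenko, M., Flammarion, N. (2022). Towards understanding sharpness-aware minimization. *ICML*.
- Attouch, H., Cominetti, R. (1996). A dynamical approach to convex minimization coupling approximation with the steepest descent method. *J. Differential Equations*.
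- Bartlett, P. L., Long, P. M., Bousquet, O. (2023). The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR*.
- Blanc, G., Gupta, N., Valiant, G., Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- Compagnoni, E. M., Biggio, L., Orvieto, A., Proske, F. N., Kersting, H., Lucchi, A. (2023). An SDE for modeling SAM: Theory and insights. *ICML*.
- Damian, A., Ma, T., Lee, J. D. (2021). Label noise SGD provably prefers flat global minimizers. *NeurIPS*.
- Dudek, E., Holly, K. (1994). Nonlinear orthogonal projection. *Ann. Polon. Math.*
- Fehrman, B., Gess, B., Jentzen, A. (2020). Convergence rates for the stochastic gradient descent method for non-convex objective functions. *JMLR*.
- Foret, P., Kleiner, A., Mobahi, H., Neyshabur, B. (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
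- Gower, R. M., Loizou, N., Qian, X., Sailanbayev, A., Shulgin, E., Richtárik, P. (2019). SGD: General analysis and improved rates. *ICML*.
- Li, Z., Wang, T., Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Luo, H., Harandi, M., Phung, D., Le, T. (2025). Unveiling m-sharpness through the structure of stochastic gradient noise. *NeurIPS*.
- Oikonomou, D., Loizou, N. (2025). Sharpness-aware minimization: General analysis and improved rates. *ICLR*.
- Oikonomou, D., Loizou, N. (2026). Adaptive sharpness-aware minimization with a Polyak-type step size: A theory-grounded scheduler. arXiv:2606.01827.
- Rebjock, Q., Boumal, N. (2024). Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. *Math. Programming*.
- Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
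- Si, D., Yun, C. (2023). Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*.
- Wen, K., Ma, T., Li, Z. (2023). How does sharpness-aware minimization minimize sharpness? *ICLR*.

# Supplementary Material

Appendix A gives the one-step estimates for the upper bound. Appendix B constructs the hard problems. Appendix C proves the theorems.

A superscript $+$ denotes the value after one step. The symbol $\mathbb E_t$ denotes expectation given everything determined before $v_t$ is drawn. Constants $c,C>0$ may change from line to line.

## A Technical Preliminaries

### A.1 Basic Facts and Definitions

**Lemma A.1 (Rebjock & Boumal, 2024; Dudek & Holly, 1994).** Under Assumption 3.1, $M$ is a $C^3$ embedded submanifold. At each point of $M$, the kernel of $\nabla^2f$ is the tangent space, and the other eigenvalues are at least $\mu$. The nearest-point projection $\pi$ onto $M$ is single-valued and $C^2$ in a neighborhood of $M$. At points of $M$, its derivative is the orthogonal projector onto the tangent space.

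**Lemma A.2 (Robbins & Siegmund, 1971).** Let $X_t,a_t,b_t\ge0$ be adapted, with $\mathbb E_tX_{t+1}\le X_t+a_t-b_t$. Almost surely on $\{\sum a_t<\infty\}$, the sequence $X_t$ converges and $\sum b_t<\infty$.

Let Assumptions 3.1 and 3.2 hold. Choose $r_0>0$ so small that the closed $4r_0$-neighborhood of $K$ lies in $\Omega$ and in the domain of $\pi$. If $\lambda>0$, also require that no $\nabla f_v$ vanishes there. Let $\mathcal N$ be the closed $2r_0$-neighborhood of $K$. For $x\in\mathcal N$ write

$$\bar x=\pi(x),\quad e=\|x-\bar x\|,\quad\ell=f(x)-f^*,\quad\Psi=R(\bar x)-R^*,\quad G=\|\nabla_MR(\bar x)\|.$$

Define the tube $\mathcal T=\{x\in\mathcal N:e\le r_0,\ \bar x\in K\}$. After decreasing $r_0$ if needed, Lemma A.1 and Taylor's formula give

$$ce^2\le\ell\le Ce^2,\qquad\|\nabla f(x)\|\le Ce\qquad\text{on }\mathcal N.\tag{2}$$

The flow of $-\nabla_MR$ stays in the compact set $K$ and drives $R$ to $R^*$. By Assumption 3.2, $\sqrt{R-R^*}$ decreases by at least $\sqrt{\nu/2}$ per unit of arc length along it. Hence $\operatorname{dist}(\bar x,X^\flat)^2\le2\Psi/\nu$, and

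$$\operatorname{dist}(x,X^\flat)^2\le C(\ell+\Psi)\qquad\text{on }\mathcal T.\tag{3}$$

### A.2 Basic Lemma

**Lemma A.3.** Fix $b>0$. There is a constant $C$ such that the following holds for all small enough $\rho$, all $\gamma\le\rho^2/b^2$ and all $x\in\mathcal T$. One step of Unified SAM lands in $\mathcal N$, changes $\ell$ and $\Psi$ by at most $C\gamma$, and satisfies

$$\mathbb E\,\ell^+\le(1-\mu\gamma)\ell+C\gamma\rho^2,\tag{4}$$

$$\mathbb E\,(\ell^+)^2\le(1-\mu\gamma)\ell^2+C\gamma\rho^4,\tag{5}$$

$$\mathbb E\,\Psi^+\le\Psi-\gamma\rho G^2+C\gamma G(\ell+\rho^2)+C\gamma^2\omega.\tag{6}$$

Here $\omega=1$ in general, and $\omega=\ell+\rho^2$ if the problem has equal losses.

*Proof.* Let $\hat g=\nabla f_v(x+\rho N_\lambda(\nabla f_v(x)))$, so that $x^+=x-\gamma\hat g$. By compactness $\|\hat g\|\le C$, which gives the first two claims. Differentiating (1) gives $\nabla R=\mathbb E[\nabla^2f_v\,N_\lambda(\nabla f_v)]$. Therefore

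$$\mathbb E\hat g=\nabla f(x)+\rho\nabla R(x)+O(\rho^2).\tag{7}$$

*The loss.* We have $\ell^+-\ell=-\gamma\langle\nabla f(x),\hat g\rangle+O(\gamma^2)$. By (7), Young's inequality and $\gamma\le C\rho^2$,

$$\mathbb E\ell^+-\ell\le-\tfrac\gamma2\|\nabla f(x)\|^2+C\gamma\rho^2 .$$

The PL condition gives (4). By (2), $(\ell^+-\ell)^2\le C\gamma^2\ell+C\gamma^4$. Combining this with (4),

$$\mathbb E(\ell^+)^2\le(1-2\mu\gamma)\ell^2+C\gamma\rho^2\ell+C\gamma\rho^4 .$$

Young's inequality gives (5).

*The sharpness.* Let $P$ be the tangent projector at $\bar x$. We have

$$D\pi(x)=P+O(e),\qquad\nabla f(x)=\nabla^2f(\bar x)(x-\bar x)+O(e^2),\qquad P\nabla^2f(\bar x)=0 .$$

It follows that $D\pi(x)\nabla f(x)=O(e^2)$ and $D\pi(x)\nabla R(x)=\nabla_MR(\bar x)+O(e)$. Since $\bar x^+-\bar x=-\gamma D\pi(x)\hat g+O(\gamma^2)$, equations (2) and (7) give

$$\mathbb E[\bar x^+-\bar x]=-\gamma\rho\nabla_MR(\bar x)+O\big(\gamma(\ell+\rho^2)\big).$$

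In general $\|\bar x^+-\bar x\|\le C\gamma$. With equal losses $P\nabla f_v(\bar x)=0$, so $D\pi(x)\hat g=O(e+\rho)$. In both cases $\|\bar x^+-\bar x\|^2\le C\gamma^2\omega$.

Finally, $R\circ\pi$ is $C^2$ and has gradient $\nabla_MR(\bar x)$ at $\bar x$. Thus

$$\Psi^+\le\Psi+\langle\nabla_MR(\bar x),\bar x^+-\bar x\rangle+C\|\bar x^+-\bar x\|^2 .$$

Taking expectations gives (6). ∎

## B The Hard Problems

Fix a proper sampling and let $\sigma=1/100$. Choose $c_1,\dots,c_n\in[-\sigma,\sigma]$ with $\sum_ic_i=0$ and $\sum_iv_ic_i\ne0$ for every value of $v$. This is possible because each value of $v$ excludes only a proper subspace of $\{\sum_ic_i=0\}$. Put

$$m=\frac1n\sum_iv_i,\qquad\theta=\frac{\sum_iv_ic_i}{\sum_iv_i}.$$

These variables take finitely many values. For some constants $\bar m$ and $\theta_0$,

$$0<m\le\bar m,\qquad0<\theta_0\le|\theta|\le\sigma,\qquad\mathbb Em=1,\qquad\mathbb E[m\theta]=0 .$$

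In particular, $\theta$ takes both signs with positive probability.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. Define

$$h(y)=1-\int_0^y\chi(w)\,dw\in\big[\tfrac12,\tfrac32\big],\qquad q(y)=\int_0^yw\chi(w)\,dw\in\big[0,\tfrac18\big].$$

For $|y|\le\frac14$ we have $h(y)=1-y$ and $q(y)=y^2/2$. For $\iota\in\{0,1\}$, set

$$\varphi_\theta(y,z,u)=\tfrac12h(y)z^2+\theta sz+\iota\theta u,\qquad s=1+q(y)+\iota q(u).$$

When $\iota=0$ we drop the coordinate $u$. Take $f_i=\varphi_{c_i}$. Then $f_v=m\varphi_\theta$ and $f=\frac12h(y)z^2$. The initial point has $y=1/20$ and all other coordinates zero.

**The assumptions hold.** The function $f$ is globally PL with $\mu=1/2$, and $M=\{z=0\}$. On $M$ we have $\|\nabla f_v\|=m|\theta|\sqrt{s^2+\iota}>0$. For every $\lambda$, the restriction of $R$ to $M$ is therefore a smooth function of $s$ with positive derivative.

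Consequently $X^\flat=\{0\}$, Assumption 3.2 holds with $K=\{z=0,\ y^2+\iota u^2\le1/16\}$, and the initial point is admissible. For $\iota=0$ every $f_i$ vanishes on $M$, so the losses are equal.

**A barrier.** Write one step as

$$\tilde x=x+\kappa\nabla\varphi_\theta(x),\qquad x^+=x-\eta\nabla\varphi_\theta(\tilde x),\qquad\eta=\gamma m .$$

Here $\kappa=\rho\big((1-\lambda)m+\lambda/\|\nabla\varphi_\theta(x)\|\big)$, with $\kappa=0$ if the gradient vanishes. A tilde marks a quantity evaluated at $\tilde x$.

Let $\delta_0=\theta_0/10$. On the strip $|z|\le5\sigma$ we have $\|\nabla\varphi_\theta\|\le1$. We may thus choose $\bar a\le1$ so that, on this strip, $\gamma,\rho\le\bar a$ implies $\eta\le\delta_0$ and $\|\tilde x-x\|\le\delta_0$.

The next lemma is the source of both lower bounds. It says that evaluating gradients away from $M$ always pushes the quantity $Y=y+z^4$ in the same direction.

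**Lemma B.1.** Along every trajectory with $\gamma_t,\rho_t\le\bar a$, we have $|z|\le5\sigma$ and $Y>0$. Every step satisfies the following.

1. $|\tilde y-y|\le|z|$.
2. If $\theta z\ge0$, then $|\tilde z|\ge|z|+\kappa\theta_0$.
3. If $Y>1/10$, then $Y^+\ge1/20$. If $Y\le1/10$, then
$$Y^+\ge Y+\eta\big(\tfrac14\tilde z^2-Y^2\big).\tag{8}$$

*Proof.* We argue by induction. Suppose $|z|\le5\sigma$ and $Y>0$. Then $|\tilde z|\le6\sigma$. Write $z^+=z-\eta B$, where $B=\tilde h\tilde z+\theta\tilde s$ and $|B|\le11\sigma$. Since $\tilde h\ge\frac12$ and $\delta_0\le\sigma$,

$$|z^+|\le(1-\eta\tilde h)5\sigma+\eta(\tilde h\delta_0+2\sigma)\le5\sigma .$$

If $|z|\le2\delta_0$, then $|\partial_z\varphi_\theta(x)|\ge\theta_0-3\delta_0\geq\delta_0$, so $\kappa\le1$. Part 1 then follows from $|\partial_y\varphi_\theta(x)|\le|z|$. If $|z|>2\delta_0$, it follows from $\|\tilde x-x\|\le\delta_0$. Part 2 follows from $\tilde z=z+\kappa(hz+\theta s)$.

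One step changes $Y$ by at most $\eta(\tilde z^2/2+\sigma|\tilde z|)+(5\sigma)^4<1/20$. This proves the first claim of part 3.

Now let $0<Y\le1/10$. Then $|y|\le Y+z^4$, and both $|y|$ and $|\tilde y|$ are at most $1/4$. Hence $y^+-y=\eta(\tilde z^2/2-\theta\tilde y\tilde z)$. We use $|\theta\tilde y\tilde z|\le\tilde z^2/8+2\sigma^2\tilde y^2$ and the convexity of $z^4$ to get

$$Y^+-Y\ge\eta\big(\tfrac38\tilde z^2-2\sigma^2\tilde y^2-4z^3B\big).\tag{9}$$

*Case $|\tilde z|\ge|z|/2$.* By part 1, $|\tilde y|\le Y+2|z|$. Therefore

$$2\sigma^2\tilde y^2+4|z^3B|\le4\sigma^2Y^2+(16+220)\sigma^2z^2\le Y^2+\tfrac18\tilde z^2 .$$

With (9), this gives (8).

*Case $|\tilde z|<|z|/2$.* Here $|z|<2\delta_0$, so $\kappa\le1$, and part 2 gives $\theta z<0$. The number $B$ has the sign of $\theta$, and $|B|\ge\theta_0-\frac32\delta_0\ge|z|$. Thus $-4z^3B\ge4z^4$. Also,

$$|\tilde y|\le|y|+z^2/2+\sigma|yz|\le2Y+z^2,$$

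so $2\sigma^2\tilde y^2\le Y^2+z^4$. Again (9) gives (8).

Part 3 implies $Y^+>0$, which completes the induction. ∎

Let $I=\max\{20,1/Y\}$. When $Y\le1/10$, inequality (8) gives $1/Y^+\le1/Y+2\eta$. Together with the first claim of part 3, this yields

$$I_0=20,\qquad I^+\le I+2\bar m\gamma,\qquad\|x\|\ge Y/2.\tag{10}$$

The last inequality uses $Y\le|y|+|z|$.

## C Proofs of the main results

### C.1 Proof of Theorem 3.4

For both values of $a$ we have $\gamma_t\le\rho_t^2/b^2$ and $\gamma_t\rho_t=b/(t+t_0)$. The sums $\sum\gamma_t\rho_t^2$ and $\sum\gamma_t^2$ tend to zero as $t_0\to\infty$. Lemma A.3 applies for all large $t_0$, with constants independent of $t_0$.

The function $G$ is bounded on $\mathcal T$. By (4) and (6), there is therefore a constant $\Lambda>0$ such that $V=\Psi+\Lambda\ell$ satisfies

$$\mathbb E_tV_{t+1}\le V_t+C\gamma_t\rho_t^2,\qquad\mathbb E_t\ell_{t+1}\le\ell_t+C\gamma_t\rho_t^2\qquad\text{whenever }x^t\in\mathcal T.\tag{11}$$

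By (2), fix $\ell_*>0$ such that $\ell\le\ell_*$ implies $e\le r_0$ on $\mathcal N$.

**Entering the tube.** Let $X(\cdot)$ be the gradient flow from $x^0$. At its limit, $V<\Delta$ and $\ell=0$. Choose $\epsilon>0$ and an open ball $\mathcal B\subset\mathcal T$ around the limit on which $V\le\Delta-\epsilon$ and $\ell\le\ell_*-\epsilon$. Fix $s_0$ with $X(s_0)\in\mathcal B$. Let $t_1$ be the first index with $\sum_{t<t_1}\gamma_t\ge s_0$.

Within distance $1$ of the arc $X([0,s_0])$, each update is an Euler step for the gradient flow, plus a bias $O(\gamma_t\rho_t)$ and a martingale increment $O(\gamma_t)$. Up to time $t_1$, the total bias and discretization error are $O(\rho_0+\gamma_0)$. The martingale, stopped on leaving this region, has variance $O(\sum\gamma_t^2)$.

Let $\mathcal A$ be the event that the iterates stay in this region until time $t_1$ and that $x^{t_1}\in\mathcal B$. Doob's inequality and the discrete Gronwall inequality give $\mathbb P(\mathcal A)\to1$ as $t_0\to\infty$.

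**Staying in the tube.** On $\mathcal A$, let $\zeta$ be the first time after $t_1$ with $x^\zeta\notin\mathcal T$. Up to and including time $\zeta$, each of $V_t-V_{t_1}$ and $\ell_t-\ell_{t_1}$ is at most $C\sum\gamma_j\rho_j^2$ plus a martingale with increments $O(\gamma_j)$. This follows from (11) and Lemma A.3.

By Doob's inequality, both differences stay below $\epsilon$ with probability tending to one. If they do and $\zeta<\infty$, then $x^\zeta\in\mathcal N$ has $\Psi\le\Delta$ and $e\le r_0$. This means $x^\zeta\in\mathcal T$, a contradiction. Hence $\mathcal E=\mathcal A\cap\{\zeta=\infty\}$ has probability at least $1-\delta$ for all large $t_0$.

**The rate.** Fix such a $t_0$. Constants may now depend on it. For $t\ge t_1$ put

$$\mathcal E_t=\mathcal A\cap\{\zeta>t\},\qquad A_t=\mathbb E[\ell_t^2\mathbf 1_{\mathcal E_t}],\qquad B_t=\mathbb E[\Psi_t\mathbf 1_{\mathcal E_t}].$$

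The events $\mathcal E_t$ decrease, and each is determined before $v_t$ is drawn. By (5),

$$A_{t+1}\le(1-\mu\gamma_t)A_t+C\gamma_t\rho_t^4 .$$

Since $\rho_t^4-\rho_{t+1}^4=o(\gamma_t\rho_t^4)$, induction gives $A_t\le C\rho_t^4$. In particular $\mathbb E[\ell_t\mathbf 1_{\mathcal E_t}]\le C\rho_t^2$.

Next, in (6) we use

$$C\gamma G(\ell+\rho^2)\le\tfrac12\gamma\rho G^2+C'\frac\gamma\rho(\ell^2+\rho^4)\qquad\text{and}\qquad G^2\ge2\nu\Psi .$$

The last term of (6) has expectation $O(\gamma_t\rho_t^3)$ on $\mathcal E_t$ in both cases. If $a=3/4$, then $\gamma_t^2=\gamma_t\rho_t^3/b^3$. If $a=2/3$, the losses are equal and the expectation is $O(\gamma_t^2\rho_t^2)$.

Write $k=t+t_0$ and $p=2(1-a)<1$. Since $\nu b\ge1$,

$$B_{t+1}\le(1-1/k)B_t+Ck^{-1-p}.$$

Because $(k+1)^{-p}\ge k^{-p}(1-p/k)$, the bound $B_t\le Dk^{-p}$ is preserved whenever $D(1-p)\ge C$. Choosing $D$ large gives $B_t=O(t^{-p})$.

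The bounds on $A_t$ and $B_t$, with (3), prove the rate for $t\ge t_1$. The finitely many earlier iterates are bounded on $\mathcal A$ and are absorbed into $C$.

Finally, (11) and Lemma A.2, applied to the stopped process, show that $V_t$ converges almost surely on $\mathcal E$. Its mean on $\mathcal E$ tends to zero, so the limit is zero. Inequality (3) gives almost sure convergence. ∎

### C.2 Proof of Theorem 3.5

Use the problem of Appendix B with $\iota=0$. Part 1 was checked there, and part 3 follows from (10).

For part 2 we construct a potential of order at least $Y^{-3}$ whose expected increase per step is bounded. By (8), progress requires $\tilde z$ to be small. The potential charges for the noise in $z$ whenever $z$ is small, as in Tanaka's formula for local time.

**A minorant of $Y$.** Set

$$p_0=\min\big\{\mathbb E[m\mathbf 1_{\theta>0}],\ \mathbb E[m\mathbf 1_{\theta<0}]\big\}\in(0,\tfrac12],\qquad A=2+2/p_0\ge6 .$$

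Define $W_0=1/20$ and

$$W^+=W(1+\alpha-\beta),\qquad\alpha=\eta A|\tilde z|,\qquad\beta=\eta(A^2+1)W .$$

Decrease $\bar a$ so that $\alpha,\beta\le1/10$ whenever $W\le1/20$. If $W\ge6\sigma/A$, then $W^+\le W$. Otherwise $W^+\le12\sigma/A$. Hence $0<W\le1/20$ at all times.

We claim that $W\le Y$ at all times. This holds initially. If $Y>1/10$, then $Y^+\ge1/20\ge W^+$. If $W\le Y\le1/10$, we use (8), the monotonicity of $Y\mapsto Y-\eta Y^2$, and $\tilde z^2/4\ge A|\tilde z|W-A^2W^2$. These give

$$Y^+\ge W-\eta W^2+\eta\big(A|\tilde z|W-A^2W^2\big)=W^+ .$$

**The potential.** Let

$$Q=\sqrt{z^2+W^2}\le1,\qquad U=\frac{2-Q}{W^3}.$$

We have $(1+w)^{-3}\le1-2w$ on $[0,\frac1{10}]$ and $(1+w)^{-3}\le1-4w$ on $[-\frac1{10},0]$. Thus $(1+\alpha-\beta)^{-3}\le1-2\alpha+4\beta$. Since $1\le2-Q^+\le2$,

$$W^3(U^+-U)\le Q-Q^+-2\alpha+8\beta.\tag{12}$$

Put $\hat Q=\sqrt{(z-\eta\theta s)^2+W^2}$, where $s=1+q(y)$ is evaluated at the current point. Lemma B.1(1) gives

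$$|z^+-(z-\eta\theta s)|\le\eta(2|\tilde z|+|z|).$$

Also $|W^+-W|\le\alpha+\beta$. The triangle inequality then yields $Q^+\ge\hat Q-\eta(2|\tilde z|+|z|)-\alpha-\beta$. Substituting in (12), with $D=9(A^2+1)$,

$$W^3(U^+-U)\le Q-\hat Q-(A-2)\eta|\tilde z|+\eta|z|+D\eta W .$$

The step size is chosen before the sample. Therefore $\mathbb E_t\eta=\gamma$ and $\mathbb E_t[\eta\theta]=0$. Lemma B.1(2) gives $\mathbb E_t[\eta|\tilde z|]\ge p_0\gamma|z|$, whichever radius is used. Since $(A-2)p_0=2$,

$$W^3\,\mathbb E_t[U^+-U]\le-J-\gamma|z|+D\gamma W,\qquad J=\mathbb E_t\hat Q-Q.\tag{13}$$

Jensen's inequality gives $J\ge0$.

**Bounding the drift.** If $|z|\ge DW$, the right side of (13) is nonpositive.

Suppose $|z|<DW$. The convex function $w\mapsto\sqrt{w^2+W^2}$ has second derivative at least $c/W$ on $[z-W,z+W]$. At $z+k$ it therefore exceeds its tangent at $z$ by at least $\frac c2\min\{k^2/W,|k|\}$. The displacement $k=-\eta\theta s$ has conditional mean zero and satisfies $|k|\ge c\gamma$. Hence, for some $c_0>0$,

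$$J\ge c_0\min\{\gamma^2/W,\ \gamma\}.$$

There are two cases.

- If $\gamma\le W$, the right side of (13) is at most $D\gamma W-c_0\gamma^2/W\le D^2W^3/(4c_0)$.
- If $\gamma>W$, it is at most $\gamma(DW-c_0)$. This is nonpositive unless $W>c_0/D$, and then it is at most $DW\le D^3W^3/c_0^2$.

In every case $\mathbb E_tU_{t+1}\le U_t+C$, where $C$ does not depend on the schedule.

**The hitting probability.** The process $U_t+C(T-t)$ is a nonnegative supermartingale for $0\le t\le T$. If $\|x^t\|\le\varepsilon$, then $W_t\le Y_t\le2\varepsilon$, so $U_t\ge(2\varepsilon)^{-3}$. The maximal inequality gives

$$\mathbb P\Big(\min_{t\le T}\|x^t\|\le\varepsilon\Big)\le8\varepsilon^3(U_0+CT)\le C'T\varepsilon^3 .\qquad∎$$

### C.3 Proof of Theorem 3.6

Use the problem of Appendix B with $\iota=1$. Let $\varepsilon=c_*T^{-1/4}$ and $\mathcal S=\{\|x^T\|\le\varepsilon\}$. We show that $\mathbb P(\mathcal S^c)$ is bounded below. We will fix a small constant $a_0\le1/(128\bar m)$, and then take $c_*$ small, with $c_*\le\min\{a_0,1/100\}$.

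**The final window.** On $\mathcal S$, (10) gives $I_T\ge1/(2\varepsilon)$. If $\sum_{t<T}\gamma_t<a_0/\varepsilon$, then (10) also gives $I_T\le20+1/(64\varepsilon)$, so $\mathcal S$ is empty.

Otherwise, since $\gamma_t\le1\le a_0/\varepsilon$, there is a deterministic index $t_1$ with

$$a_0/\varepsilon\le\sum_{t_1\le t<T}\gamma_t\le2a_0/\varepsilon .$$

All remaining sums run over this window. On $\mathcal S$, (10) gives $I_t\ge1/(4\varepsilon)>20$ throughout the window, so $Y_t\le4\varepsilon$ there. Summing (8) and using $Y_{t_1}>0$,

$$\sum\eta_t\tilde z_t^2\le4Y_T+4\sum\eta_tY_t^2\le16\varepsilon\qquad\text{on }\mathcal S.\tag{14}$$

Let $H$ be a large constant, fixed in Case 1.

**Case 1: $\sum\gamma_t\rho_t^2\ge H\varepsilon$.** When $\theta_tz_t\ge0$, the gradient $\nabla\varphi_{\theta_t}(x^t)$ is nonzero and has norm at most $1$, so $\kappa_t\ge c\rho_t$. Lemma B.1(2) gives

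$$\eta_t\tilde z_t^2\ge c\gamma_t\rho_t^2\,\mathbf 1_{\theta_tz_t\ge0}.$$

Each indicator has mean at least $p_1=\min\{\mathbb P(\theta>0),\mathbb P(\theta<0)\}>0$. Their average with weights $\gamma_t\rho_t^2$ lies in $[0,1]$, so it is at least $p_1/2$ with probability at least $p_1/2$. Fix $H>32/(cp_1)$. Then (14) fails on this event, and $\mathbb P(\mathcal S^c)\ge p_1/2$.

**Case 2: $\sum\gamma_t\rho_t^2<H\varepsilon$.** The third coordinate obeys

$$u^+=u-\eta\theta-\eta\theta q'(\tilde u)\tilde z,\qquad|q'(\tilde u)|\le|u|+C\rho .$$

Let $S_t=\sum_{t_1\le j<t}\eta_j\theta_j$. The summands are independent, centered, and independent of $x^{t_1}$. By Cauchy–Schwarz,

$$\varsigma^2:=\mathbb ES_T^2=\mathbb E[(m\theta)^2]\sum\gamma_t^2\ge\frac{ca_0^2}{\varepsilon^2T}.\tag{15}$$

Since $m\theta$ is bounded, we also have $\mathbb ES_T^4\le C\varsigma^4$.

Let $S^*$ and $u^*$ be the maxima of $|S_t|$ and $|u_t|$ over $t_1\le t\le T$. Put $E=\sum\eta_t|q'(\tilde u_t)\tilde z_t|$ and $a_1=\sqrt{32\bar ma_0}\le\frac12$. On $\mathcal S$, Cauchy–Schwarz and (14) give

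$$E\le a_1u^*+C\varepsilon .$$

Summing the recursion backward from time $T$ gives $u^*\le\varepsilon+2S^*+E$. Hence $E\le4a_1S^*+C\varepsilon$, and

$$|u_{t_1}-S_T|\le\varepsilon+E\le4a_1S^*+C\varepsilon\qquad\text{on }\mathcal S.\tag{16}$$

Conditionally on $x^{t_1}$, the variable $Z=u_{t_1}-S_T$ satisfies $\mathbb EZ^2\ge\varsigma^2$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|Z|\ge\varsigma/2)\ge2p_2$, where $p_2>0$ depends only on the law of $m\theta$. Kolmogorov's inequality gives $\mathbb P(S^*\ge\varsigma/\sqrt{p_2})\le p_2$.

With probability at least $p_2$, we therefore have both $|Z|\ge\varsigma/2$ and $S^*<\varsigma/\sqrt{p_2}$. Fix $a_0$ so small that $4a_1\le\sqrt{p_2}/4$. If $\mathcal S$ also occurred, (16) would give $\varsigma\le4C\varepsilon$. By (15), this would force $c_*^4=\varepsilon^4T\ge c'$ for a constant $c'>0$ independent of $c_*$. That is false for small $c_*$, so $\mathbb P(\mathcal S^c)\ge p_2$.

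The theorem follows with $c=c_*^2$ and $p=\min\{p_1/2,p_2\}$. ∎

### C.4 Proof of Theorem 3.7

Take $q$, $\chi$ and $\sigma$ from Appendix B. Let $s=1+q(y)$, $r(y,z)=sz$ and $x^0=(1/20,0)$. Then $f-f^*=s^2z^2/2$, which is globally PL.

On $X^*=\{z=0\}$, both losses equal $\sigma^2/2$ and both gradients have norm $\sigma s$. The only nonzero Hessian eigenvalue of $f$ there is $s^2$. This proves part 1 and verifies the hypotheses of Theorem 3.4, as in Appendix B. Part 2 follows because $\sum t^{-4/3}<\infty$.

For part 3, let $\theta=\pm\sigma$ with equal probability. One step of SGD is

$$z^+=(1-\gamma s^2)z-\gamma s\theta,\qquad y^+=y(1-k),\qquad k=\gamma\chi(y)z(sz+\theta).$$

Since $1\le s\le9/8$ and $\gamma\le1/4$, the bound $|z|\le\sigma$ is preserved. Moreover,

$$\mathbb E_tz_{t+1}^2\ge z_t^2-3\gamma_tz_t^2+\sigma^2\gamma_t^2\ge z_t^2+\frac{\sigma^2}2\gamma_t^2-\frac9{2\sigma^2}z_t^4 .$$

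Consider the event $\{\sum_t(f(x^t)-f^*)^2<\infty\}$, on which $\sum z_t^4<\infty$. Lemma A.2, applied to $X_t=\sigma^2-z_t^2$, shows that $\sum\gamma_t^2<\infty$ almost surely on this event. By Cauchy–Schwarz, $\sum\gamma_tz_t^2<\infty$ there as well.

We have $0\le\mathbb E_tk_t\le2\gamma_tz_t^2$ and $|k_t|\le3\sigma^2\gamma_t<1$. On the same event, $\sum\mathbb E_tk_t$ and $\sum k_t^2$ are therefore finite. The martingale $\sum(k_t-\mathbb E_tk_t)$ has finite predictable quadratic variation there, so it converges almost surely.

Thus $\sum k_t$ converges and $\sum k_t^2<\infty$. It follows that $y_t=y_0\prod_{j<t}(1-k_j)$ has a strictly positive limit, so $x^t$ does not converge to the origin. ∎
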